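# Exact Circuit Simulation by Gated Convolutions Has Polynomial Overhead, Even for a Single Input

Claude

*Autonomous unpublished manuscript*

## Abstract

BaseConv, the minimal gated convolution of Arora et al., simulates every arithmetic circuit of size $s$ and depth $\Delta$ with $\tilde O(s\Delta)$ parameters. We show that this cannot be improved to $\tilde O(s)$. For $\sqrt s\le\Delta\le s$, the worst-case parameter count is $\Theta(s\Delta)$, with no logarithmic factors. That lower bound charges the model for carrying a long input, and our main result is that a polynomial overhead remains when the input is one number. We give a univariate polynomial with a circuit of size $s$ for which every BaseConv model needs $\tilde\Omega(s^{4/3})$ parameters. A model with $q$ parameters per layer needs $\tilde\Omega(s^2/q^2)$ in total, which is tight up to a logarithmic factor for constant $q$. Here, as in the original definition, all layers have the same size. The lower bounds concern exact representation, or approximation to arbitrary accuracy by a fixed architecture, and they use polynomials of degree exponential in the circuit depth. In contrast, we show that $O(s^{3/2})$ parameters suffice for polynomials of bounded degree, however deep their circuits are.

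## 1 Introduction

Gated convolutions process a sequence with long filters and element-wise products. Both operations are polynomial, so arithmetic circuits are a natural yardstick for these models. Arora et al. [1] introduced the BaseConv layer and proved that it simulates any circuit of size $s$ and depth $\Delta$ with $\tilde O(s\Delta)$ parameters [1, Theorem 4.2]. They use this theorem to build a near-linear-size model for multi-query associative recall. It also supports their proposal to search over BaseConv weights in place of discrete circuits.

For circuits of polylogarithmic depth, the overhead is polylogarithmic. For deep circuits it can be as large as $s$. Could a better construction use $\tilde O(s)$ parameters for every circuit? We show that none can, even for polynomials in one variable. Our example combines many lookups into memorized tables:

$$
f_a(x)=\sum_{j=1}^{n}\ \prod_{c=1}^{\log_2 n}\ \underbrace{A_c}_{\textbf{Table}}\big(\underbrace{z_{c,j}(x)}_{\textbf{Address}}\big).
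$$

Each table is a polynomial with $n$ generic coefficients, and each address is a power of $x$. A circuit performs all the lookups with $\tilde O(n)$ gates. A layered model must be deep to produce the addresses, and it must be wide to combine the lookups without storing the tables many times over. When its layers share one size, it pays for the product of depth and width.

**We show that the factor $\Delta$ is necessary.** A single-output circuit can force $\Omega(s\Delta)$ parameters, even if the model may resize its layers, provided it has no skip connections from the input (Theorem 3.1). The argument is short, and it depends on the circuit having $\Omega(s)$ inputs.

**We prove a polynomial overhead for a single input.** Every BaseConv model that represents $f_a$, exactly or as a limit, needs $\tilde\Omega(s^{4/3})$ parameters, where $s=\tilde O(n)$ is the size of the circuit for $f_a$ (Theorem 4.1). The proof covers every stack of equally sized polynomial layers of bounded degree, with or without input skips. The weights may be arbitrary functions of the tables. The core is a time–space tradeoff for evaluating one univariate polynomial.

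**We give a simulation that is optimal for deep circuits.** With cyclic convolutions, which [1] permits, $O(s(\mu+\sqrt s))$ parameters suffice, where $\mu\le\Delta$ is the multiplicative depth (Theorem 5.1).

| Circuits of size $s$ | Upper bound in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| Depth $\Delta$, $\ 4\log_2 s\le\Delta<\sqrt s$ | $\tilde O(s\Delta)$ | – | $\Omega(s\Delta)$ |
| Depth $\Delta$, $\ \sqrt s\le\Delta\le s$ | $\tilde O(s\Delta)$ | $O(s\Delta)$ | $\Omega(s\Delta)$ |
| One input, one output, any depth | $\tilde O(s^2)$ | $O(s^2)$ | $\tilde\Omega(s^{4/3})$ |
| Bounded degree, any depth | $\tilde O(s^2)$ | $O(s^{3/2})$ | – |

*Table 1: **Worst-case parameter count for exact simulation by BaseConv.** The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.*

## 2 Background and Preliminaries

This section fixes the models and the way we count parameters. Appendix A discusses earlier work.

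**Arithmetic circuits.** The leaves of a circuit are inputs or real constants, and its gates are sums or products of two nodes. Some nodes are marked as outputs. The *size* $s$ is the number of nodes, and the *depth* $\Delta$ is the length of a longest path. A product is *nonscalar* if neither operand is a constant leaf. The *multiplicative depth* $\mu$ is the largest number of nonscalar products on a path.

**BaseConv.** A BaseConv layer [1] maps $y\in\mathbb R^{N'\times d'}$ to

$$
(yW+b_1)\odot(h*y+b_2). \tag{1}
$$

Here $h,b_1,b_2\in\mathbb R^{N'\times d'}$ and $W\in\mathbb R^{d'\times d'}$. The convolution acts on each column, or *channel*, and may be causal or cyclic.

A model stacks $L$ layers with the same inner dimensions $(N',d')$. The input vector is placed at the top of the first channel and padded with zeros, and the output is read from the top of that channel. Each layer has $q=3N'd'+|W|$ parameters, where $|W|$ counts those describing $W$. The model has $P=qL$ parameters. The matrix $W$ may be dense or a kaleidoscope matrix [2]. Our lower bounds need only that its entries are polynomials in its parameters with rational coefficients.

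**Layered polynomial networks.** We prove the lower bounds for a larger class.

**Definition 2.1 (Layered polynomial network).** On input $u$, let $y_0$ be $u$ padded with zeros, and let

$$
y_\ell=\Phi_\ell(y_{\ell-1},\theta_\ell,u)\in\mathbb R^{w_\ell},\qquad \ell=1,\dots,L.
$$

Each $\Phi_\ell$ is a polynomial map with rational coefficients, and the $\theta_\ell$ are disjoint blocks of real parameters. The output is the first coordinate of $y_L$.

- The total number of parameters is $T$.
- The *layer size* $q$ is the maximum of all the widths $w_\ell$ and block sizes $|\theta_\ell|$.
- The network has *degree* $\delta\ge2$ if each $\Phi_\ell$ has total degree at most $\delta$ in $(y_{\ell-1},u)$.
- It has *no input skips* if no $\Phi_\ell$ uses its last argument.

A BaseConv model is such a network, with degree 2, no input skips, and $T=P=qL$. The definition also covers residual connections, filters that depend polynomially on the input, and attention without softmax. A weight tied across layers is counted once per layer.

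**Representation.** A network *represents* $f$ if, along some sequence of parameter settings, its output converges to $f$ uniformly on the unit cube. The architecture stays fixed along the sequence. Exact computation is a special case. The outputs have bounded degree, so this convergence is equivalent to convergence of coefficients.

## 3 Identifying the simulation overhead

We begin with a polynomial whose values arrive at the start but whose address takes a long time to compute:

$$
g_{n,D}(v,x)=\sum_{i=0}^{n-1}v_i\,x^{i2^D}.
$$

A circuit squares $x$ a total of $D$ times and only then reads $v$. A layered model has to keep $v$ in the meantime.

**Theorem 3.1 (The depth factor).** *Let $n\ge2$ and $D\ge1$. If a layered polynomial network of degree 2 with no input skips represents $g_{n,D}$, then $L>D$ and $w_\ell>n/2$ for all $1\le\ell\le D$.*

*Consequently, for $s\ge16$ and $4\log_2s\le\Delta\le s$, some single-output circuit of size at most $s$ and depth at most $\Delta$ requires $\Omega(s\Delta)$ BaseConv parameters.*

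When all layers have one size, the bound $\Omega(s\Delta)$ already follows from the input length and the degree. The theorem adds that compressing the input in early layers does not help. The proof is in Appendix B.2.

This obstruction has an easy remedy, since a skip connection from the input removes it. It also says little about circuits with few inputs. The next section gives an obstruction that survives both changes.

## 4 Explaining the overhead for a single input

### 4.1 A hard univariate polynomial

Let $n=2^r$ with $r\ge6$, and let $B=2n^2$. For $a\in\mathbb R^{r\times n}$, define

$$
A_c(z)=\sum_{i=1}^n a_{c,i}z^i,\qquad z_{c,j}(x)=x^{B^{(j-1)r+c-1}},\qquad f_a(x)=\sum_{j=1}^n\prod_{c=1}^rA_c\big(z_{c,j}(x)\big). \tag{2}
$$

Call $a$ *generic* if its entries are algebraically independent over $\mathbb Q$. Almost every $a$ is generic.

**Theorem 4.1 (Single-input lower bound).** *The polynomial $f_a$ has an arithmetic circuit of size $O(n\log^3n)$. If $a$ is generic, every layered polynomial network that represents $f_a$ satisfies*

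$$
Tq^2\ge n^2/1024. \tag{3}
$$

*If the network has degree $\delta$, it also satisfies*

$$
L\ge \frac{nr^2}{\log_2\delta}\qquad\text{and}\qquad qL\ge\frac{(nr)^{4/3}}{11\,(\log_2\delta)^{2/3}}. \tag{4}
$$

Inequality (3) holds for layers of any degree. It does not charge for weights fixed to rational values, so it also applies when zero weights are free. Taking $n=\Theta(s/\log^3s)$ gives our main statement about BaseConv.

**Corollary 4.2.** *For all large $s$, there is a univariate polynomial with a circuit of size at most $s$ such that every BaseConv model representing it, with $q$ parameters per layer, has*

$$
P=\Omega\!\left(\frac{s^2}{q^2\log^6s}\right)\qquad\text{and}\qquad P=\Omega\!\left(\frac{s^{4/3}}{\log^{8/3}s}\right).
$$

For constant layer size, (3) is tight up to one logarithm.

**Proposition 4.3.** *A BaseConv model with $N'=1$, $d'=4$ and $O(n^2\log n)$ parameters computes $f_a$.*

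### 4.2 Why narrow layers need many parameters

Counting parameters cannot prove (3), because the family $f_a$ has only $rn$ degrees of freedom. Counting how often the input is read does not help either, because one coordinate can hold the input. We instead treat the *constants* $a$ as variables and argue in three steps.

1. **Differentiate in the constants.** Differentiating $f_a$ once in each table gives $n^r$ polynomials in $x$. Their $n$-fold products span a space of dimension at least $n^{(r-1)n}$ (Lemma B.3).
2. **Pass to the weights.** However the weights depend on $a$, the chain rule writes these polynomials as combinations of derivatives of the network in its weights. The coefficients do not depend on $x$ (Proposition B.6).
3. **Bound what a narrow network can span.** After a change of coordinates, a derivative of order at most $r$ is a sum over trees with at most $r$ parameter nodes. Each node uses two state indices on average. The $n$-fold products then span at most $O(q+Tq^2/n)^{rn}$ dimensions (Lemma B.5).

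Comparing steps 1 and 3 gives $Tq^2=\Omega(n^2)$. The dimension of a span of products is the measure of Shoup and Smolensky [3], who used it against shallow linear circuits. Step 3 bounds it for nonlinear computations of unlimited depth.

The same argument gives a statement in classical terms.

**Corollary 4.4 (Time–space tradeoff).** *Let $a$ be generic. Consider division-free straight-line programs with arbitrary real constants and free access to $x$. With unlimited registers, $O(n\log^3n)$ instructions compute $f_a$. With $m$ registers, at least $n^2/(256m^2)$ instructions are required.*

## 5 Closing the gap for deep circuits

The simulation in [1] spends a logarithmic number of layers on each level of the circuit. We instead process about $\sqrt s$ gates at a time. Inside a sequence of length $O(s)$, a constant number of layers can gather that many values, apply any linear map to them, and scatter the results. A batch of additions therefore costs $O(1)$ layers even if its gates form a chain.

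**Theorem 5.1 (Simulation by multiplicative depth).** *Every circuit of size $s$ and multiplicative depth $\mu$ is computed exactly by a BaseConv model with cyclic convolutions, $N'\le64s$, $d'=3$ and $O(\mu+\sqrt s)$ layers. The model has $O(s(\mu+\sqrt s))$ parameters.*

The proof is in Appendix B.7. Since $\mu\le\Delta$, Theorems 3.1 and 5.1 match.

**Corollary 5.2.** *For $\sqrt s\le\Delta\le s$, the worst-case number of BaseConv parameters needed to represent a circuit of size at most $s$ and depth at most $\Delta$ is $\Theta(s\Delta)$.*

High degree is needed to reach the quadratic end of this range.

**Corollary 5.3.** *If a circuit of size $s$ computes polynomials of degree at most $D$, where $D\ge1$, then a BaseConv model with cyclic convolutions and $O(D^3s^{3/2})$ parameters computes them.*

## 6 Discussion and Conclusion

The simulation theorem of [1] is optimal up to logarithmic factors, and those factors can be removed once $\Delta\ge\sqrt s$. The parameter count of BaseConv therefore does not track circuit size for deep circuits. For a single input the gap persists across all stacks of equally sized polynomial layers of bounded degree, so replacing the convolution by another such mixer does not close it.

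We have not determined the exponent for a single input, which lies between $4/3$ and $2$. The bound $\tilde\Omega(s^{4/3})$ charges every layer the same size. Without that convention we prove only the tradeoff (3) and the bound on $L$. Our lower bounds do not address a fixed error tolerance or polynomials of low degree. In particular, they do not affect the recall construction of [1], whose circuit is shallow.

# Appendix

1. Appendix A compares our results with earlier work and credits the techniques we use.
2. Appendix B contains all proofs.

## A Extended Related Work

### A.1 Expressivity of gated convolutions and narrow networks

The simulation theorem of [1] extends a result of Dao et al. [2] for linear circuits, which also pays for size times depth. Later work [4, 5] proves lower bounds on the number of BaseConv layers needed for recall, using the fact that $L$ layers have degree at most $2^L$. We use that fact too. For a single input it cannot give a superlinear bound by itself, since a circuit of size $s$ has degree at most $2^s$.

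Vardi, Yehudai and Shamir [6] approximate wide ReLU networks by narrow ones with little growth in the parameter count. Stier [7] studies exact and approximate conversion of shallow networks into narrow ones. Inequality (3) limits conversions of this kind for exact representation by polynomial layers.

### A.2 Time–space tradeoffs and layered circuits

Classical algebraic tradeoffs such as Tompa's [8] concern maps with many inputs and outputs. For univariate polynomials, Aldaz et al. [9] show that nonscalar time multiplied by squared space is $\Omega(d)$ for almost all polynomials of degree $d$. Horner's rule evaluates these with constant space and an optimal total number of operations, so they give no gap between size and small-space size.

Arvind, Joglekar and Srinivasan [10] prove width hierarchies for monotone circuits. Kalorkoti's transcendence method [11] bounds formula size by counting occurrences of many input variables. Turán [12] gives a logarithmic gap between general and synchronous Boolean circuits. We know of no earlier polynomial separation like Corollary 4.4 for a univariate polynomial with unrestricted constants and cancellation.

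### A.3 Origins of the techniques

The span-of-products measure, and its use on evaluation at independent points, are due to Shoup and Smolensky [3]. Related lower bounds for small depth appear in [13, 14]. Varying generic coefficients to handle arbitrary preprocessing goes back to Motzkin and Belaga; see [15, Chapter 5].

The coordinate change in Lemma B.5 is a discrete variation of constants, and the resulting expansion is in the style of Butcher's trees [16]. The independence of power sums in Lemma B.3 is classical. The greedy filter in Lemma B.7 follows the choice of multiplier in fusion trees [17].

## B Details on Theoretical Analysis

### B.1 Notation and primitives

Write $[n]=\{1,\dots,n\}$. For a multi-index $\alpha$, let $|\alpha|$ be the sum of its entries. Let $e_j$ be the filter with a single 1 at offset $j$, so that $e_0$ is the identity filter.

**Lemma B.1 (Primitives).** *One BaseConv layer can replace the channels by any fixed linear combinations of them. One layer can also apply any of the following to one channel, leaving the others unchanged:*

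1. *convolution with a fixed filter;*
2. *addition of a fixed vector;*
3. *element-wise multiplication by a fixed vector;*
4. *element-wise multiplication by any channel, including itself.*

*Proof.* For linear combinations, take $h=0$ and $b_2=1$ in (1).

A channel is left unchanged if its column of $W$ is zero and it has $b_1=1$, $h=e_0$, $b_2=0$. Starting from this setting, operations 1, 2 and 3 change only $h$, $b_2$ and $b_1$, respectively. For operation 4, set $b_1=0$ and let the column of $W$ select the multiplier. ∎

### B.2 Proof of Theorem 3.1

Every coordinate of $y_\ell$ has degree at most $2^\ell$ in $(v,x)$. Since $\deg g_{n,D}>2^D$, we have $L>D$.

Suppose that $w_\ell\le n/2$ for some $1\le\ell\le D$. Fix a parameter setting with output $F(v,x)$. Let $J(x)$ be the Jacobian of $y_\ell$ in $v$ at $v=0$. It is a $w_\ell\times n$ matrix whose entries have degree less than $2^D$.

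Consider the equation $J(x)\kappa(x)=0$, where $\kappa\in\mathbb R[x]^n$ has entries of degree less than $2^D$. This is a homogeneous linear system with $n2^D$ unknowns and at most $w_\ell(2^{D+1}-1)<n2^D$ equations. It therefore has a solution whose coefficient vector has norm 1.

There are no input skips, so $F$ is a polynomial in $y_\ell$. The chain rule gives

$$
\sum_{i=0}^{n-1}\kappa_i(x)\,\frac{\partial F}{\partial v_i}(0,x)=0.
$$

Now let $F\to g_{n,D}$, and pass to a subsequence along which $\kappa$ converges. The limit $\kappa$ has norm 1 and satisfies $\sum_i\kappa_i(x)x^{i2^D}=0$. The summands occupy disjoint ranges of degrees, so $\kappa=0$. This is a contradiction.

For the last claim, compute $x^{2^D}$ by squaring, and compute its powers and the final sum by balanced trees. This circuit has size at most $4n+D$ and depth at most $D+2\lceil\log_2n\rceil+1$. With $n=\lfloor s/8\rfloor$ and $D=\lfloor\Delta/2\rfloor$, these are at most $s$ and $\Delta$. A BaseConv model then has $P\ge\sum_{\ell=1}^Lw_\ell>nD/2=\Omega(s\Delta)$. ∎

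### B.3 Properties of the hard polynomial

The substitution $z_{c,j}\mapsto z_{c,j}(x)$ in (2) is injective on monomials whose individual degrees are below $B$, because base-$B$ expansions are unique.

**Lemma B.2 (Size and degree).** *The polynomial $f_a$ has a circuit of size $O(n\log^3n)$. If all entries of $a$ are nonzero, then $\log_2\deg f_a\ge nr^2$.*

*Proof.* Since $B=2^{2r+1}$, one chain of at most $rn(2r+1)$ squarings produces all the addresses.

We use fast multipoint evaluation [18, Section 10.1]. Over any commutative ring, a polynomial of degree less than $n$ can be evaluated at $n$ points with $O(\mathsf M(n)\log n)$ ring operations, where $\mathsf M(n)$ is the cost of polynomial multiplication. The algorithm takes remainders only by monic polynomials, so it needs no division gates. Over a real algebra, the FFT gives $\mathsf M(n)=O(n\log n)$.

Apply this to $A_c(z)/z$ for each of the $r$ tables, at total cost $O(n\log^3n)$. A further $O(rn)$ gates produce $f_a$.

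By injectivity, no monomials cancel in (2). Hence $\deg f_a\ge B^{rn-1}$, and $(rn-1)(2r+1)\ge nr^2$. ∎

For $I=(i_1,\dots,i_r)\in[n]^r$, differentiation in the constants gives

$$
S_I(x):=\frac{\partial^rf_a(x)}{\partial a_{1,i_1}\cdots\partial a_{r,i_r}}=\sum_{j=1}^n\prod_{c=1}^rz_{c,j}(x)^{i_c}. \tag{5}
$$

**Lemma B.3 (Independent products).** *As $\{I_1,\dots,I_n\}$ ranges over multisets of $n$ elements of $[n]^r$, the products $S_{I_1}\cdots S_{I_n}$ are linearly independent over any field of characteristic zero. There are at least $n^{(r-1)n}$ of them.*

*Proof.* First treat the $z_{c,j}$ as independent variables, and write $Z_j^I=\prod_cz_{c,j}^{i_c}$. Then

$$
S_{I_1}\cdots S_{I_n}=\sum_{\sigma:[n]\to[n]}\ \prod_{k=1}^nZ_{\sigma(k)}^{I_k}.
$$

All entries of each $I_k$ are positive. So a term involves every one of the groups $Z_1,\dots,Z_n$ exactly when $\sigma$ is a bijection. Such a monomial has a positive integer coefficient and determines the multiset $\{I_1,\dots,I_n\}$. Each product thus contains a monomial that occurs in no other product, which proves independence.

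Individual degrees are at most $n^2<B$, so substituting $z_{c,j}(x)$ preserves independence. The number of multisets is at least $n^{rn}/n!\ge n^{(r-1)n}$. ∎

### B.4 The span of a narrow computation

It is convenient to read the parameters one at a time.

**Definition B.4 (Register program).** A *$(T,m)$-program*, with $T\ge1$, consists of an initial state $y_0\in\mathbb Q[x]^m$ and updates

$$
y_p=\Psi_p(y_{p-1},\theta_p,x),\qquad p=1,\dots,T.
$$

Each $\theta_p$ is one scalar parameter. Each $\Psi_p$ is a polynomial map to $m$ coordinates, with rational coefficients and any degree. The output $F(\theta,x)\in\mathbb Q[\theta,x]$ is the first coordinate of $y_T$.

Define $F_\alpha\in\mathbb Q[\theta,x]$ by the Taylor expansion $F(\theta+\eta,x)=\sum_\alpha F_\alpha(\theta,x)\eta^\alpha$.

**Lemma B.5 (Dimension bound).** *Fix a $(T,m)$-program, a field $E\supseteq\mathbb Q$, a point $\theta^*\in E^T$, and integers $r,t\ge1$. Let $V\subseteq E[x]$ be the $E$-span of the products*

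$$
\prod_{k=1}^tF_{\alpha_k}(\theta^*,x),\qquad 1\le|\alpha_k|\le r.
$$

*Then $\dim_EV\le64^t(4M)^{rt}$, where $M=\max\{m,\,Tm^2/t\}$.*

*Proof.* **Making the steps invertible.** Let $y_p^*\in E[x]^m$ be the states at $\theta^*$, and let $\lambda$ be a new indeterminate. Put

$$
\varphi_p(\zeta,\eta_p)=\Psi_p(y^*_{p-1}+\zeta,\ \theta^*_p+\eta_p,\ x)-y^*_p+\lambda\zeta,
$$

so that $\varphi_p(0,0)=0$. Define $\zeta_0=0$ and $\zeta_p=\varphi_p(\zeta_{p-1},\eta_p)$. For $|\alpha|\ge1$, let $G_\alpha\in E[x,\lambda]$ be the coefficient of $\eta^\alpha$ in the first coordinate of $\zeta_T$.

At $\lambda=0$, the vector $\zeta_p$ is the difference between the states at $\theta^*+\eta$ and at $\theta^*$. So the $E$-algebra map $\lambda\mapsto0$ sends $G_\alpha$ to $F_\alpha(\theta^*,x)$. It suffices to bound the $E$-span of the corresponding products of the $G_\alpha$. We do this inside the field $R=E(x,\lambda)$.

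The linear part of $\varphi_p(\cdot,0)$ has the form $J_p+\lambda\,\mathrm{Id}$, with $J_p$ a matrix over $E[x]$. Its determinant is monic in $\lambda$, hence nonzero. Thus $\varphi_p(\cdot,0)$ has a compositional inverse as a formal power series map over $R$.

**Removing the unperturbed motion.** Let $\Gamma_0$ be the identity and $\Gamma_p=\varphi_p(\cdot,0)\circ\Gamma_{p-1}$. Put $\xi_p=\Gamma_p^{-1}(\zeta_p)$, a vector of power series in $\eta$ with no constant term. Then $\xi_0=0$ and

$$
\xi_p=\xi_{p-1}+g_p(\xi_{p-1},\eta_p),\qquad g_p(\xi,\eta_p):=\Gamma_p^{-1}\big(\varphi_p(\Gamma_{p-1}(\xi),\eta_p)\big)-\xi. \tag{6}
$$

By construction $g_p(\xi,0)=0$. The first coordinate of $\zeta_T$ is $H(\xi_T)$, where $H$ is the first coordinate of $\Gamma_T$. Expand

$$
g_{p,i}(\xi,\eta_p)=\sum_{k\ge1}\ \sum_{\beta}\gamma_{p,i,k,\beta}\,\eta_p^k\,\xi^\beta,\qquad H(\xi)=\sum_{|\beta|\ge1}\chi_\beta\,\xi^\beta,
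$$

where $i\in[m]$ and $\beta\in\mathbb Z_{\ge0}^m$. We regard the coefficients $\gamma,\chi\in R$ as formal symbols and count the monomials in them that can occur.

**The shape of a monomial.** We claim that the coefficient of $\eta^\alpha$ in any coordinate of $\xi_p$ is an integer combination of monomials of the following kind. Each is a product of some number $\nu\ge1$ of symbols $\gamma$, whose indices satisfy

$$
\sum k=|\alpha|,\qquad \sum|\beta|=\nu-1.
$$

Use induction on $p$ in (6). A new term is one symbol $\gamma_{p,i,k,\beta}$ times $|\beta|$ earlier monomials, with $\nu_1,\dots,\nu_{|\beta|}$ symbols. It has $\nu=1+\sum_j\nu_j$ symbols, and its $\beta$-indices sum to $|\beta|+\sum_j(\nu_j-1)=\nu-1$. The indices $k$ sum to the degree in $\eta$. This proves the claim.

Substituting into $H$, we find that $G_\alpha$ is an integer combination of monomials with one symbol $\chi$ and $\nu$ symbols $\gamma$, where

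$$
\nu\le\sum k=|\alpha|,\qquad \sum|\beta|=\nu. \tag{7}
$$

The second sum now includes the index of $\chi$.

**Counting monomials.** Let $\rho=\min\{1,t/(Tm)\}$, so that $m/\rho=M$. Assign weights

$$
\mathrm{wt}(\gamma_{p,i,k,\beta})=\rho\,2^{-k}(2m)^{-|\beta|},\qquad \mathrm{wt}(\chi_\beta)=(2m)^{-|\beta|},
$$

and extend them multiplicatively to monomials. Every symbol has weight at most $1/2$. There are at most $m^j$ multi-indices with $|\beta|=j$, so the weights of all symbols sum to at most $2\rho Tm+1\le2t+1$.

For $0\le w\le1/2$ we have $(1-w)^{-1}\le4^w$. The total weight of all monomials is therefore

$$
\prod_{\text{symbols}}(1-\mathrm{wt})^{-1}\le4^{2t+1}\le64^t.
$$

By (7), each monomial of $G_\alpha$ with $|\alpha|\le r$ has weight

$$
\rho^\nu2^{-|\alpha|}(2m)^{-\nu}\ge\Big(\frac{\rho}{4m}\Big)^r=(4M)^{-r}.
$$

So each monomial in a product of $t$ such $G_\alpha$ has weight at least $(4M)^{-rt}$. At most $64^t(4M)^{rt}$ monomials are this heavy. The $E$-span of their values in $R$ contains all the products. ∎

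### B.5 Passing from constants to weights

To treat limits, we use the standard algebraic description of the closure of an image. It is the fact behind Alder's theorem on border rank; see [15, Section 20.6].

**Fact (Curve selection).** *Let $K$ be algebraically closed, let $\phi:K^T\to K^{D}$ be a polynomial map, and let $b$ lie in the Zariski closure of its image. Then some $\theta^*\in K((\varepsilon))^T$ satisfies $\phi(\theta^*)\in K[[\varepsilon]]^{D}$ and $\phi(\theta^*)\equiv b\pmod\varepsilon$.*

For exact computation this fact is not needed. The Nullstellensatz then supplies $\theta^*\in K^T$ in the proof below.

**Proposition B.6.** *If $a$ is generic and a $(T,m)$-program represents $f_a$, then $Tm^2\ge n^2/256$.*

*Proof.* Let $K$ be the algebraic closure of $\mathbb Q(a)$ in $\mathbb C$, and let $E=K((\varepsilon))$. Let $\phi$ send $\theta$ to the coefficient vector of $F(\theta,\cdot)$. This map has rational coefficients.

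**Choosing the weights.** Suppose that a polynomial $Q$ over $K$ vanishes on $\phi(K^T)$. Write $Q=\sum_jc_jQ_j$, where the $c_j\in K$ are linearly independent over $\mathbb Q$ and the $Q_j$ have rational coefficients. Then each $Q_j\circ\phi$ is identically zero. By continuity, each $Q_j$ vanishes at the coefficient vector of $f_a$, and so does $Q$.

That vector has entries in $K$, so it lies in the Zariski closure of $\phi(K^T)$. Curve selection gives $\theta^*\in E^T$ with

$$
F(\theta^*,x)-f_a(x)\in\varepsilon K[[\varepsilon]][x]. \tag{8}
$$

**Differentiating.** Since $a$ is generic, each $\partial/\partial a_{c,i}$ is a derivation of $\mathbb Q(a)$. In characteristic zero it extends to the algebraic extension $K$. Extend it coefficientwise to $E$ and to $E[x]$. Each resulting derivation $\partial$ preserves $\varepsilon K[[\varepsilon]][x]$.

Because $F_\alpha$ has rational coefficients,

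$$
\partial\big(F_\alpha(\theta^*,x)\big)=\sum_{p=1}^T(\alpha_p+1)\,(\partial\theta^*_p)\,F_{\alpha+\mathbf 1_p}(\theta^*,x), \tag{9}
$$

where $\mathbf 1_p$ is the $p$-th unit multi-index.

For $I\in[n]^r$, let $\tilde S_I$ be the result of applying the $r$ derivations in (5) to $F(\theta^*,x)$. By (9) and the product rule, $\tilde S_I$ is an $E$-linear combination of the $F_\alpha(\theta^*,x)$ with $1\le|\alpha|\le r$. By (8), we have $\tilde S_I-S_I\in\varepsilon K[[\varepsilon]][x]$.

**Comparing dimensions.** The products $\tilde S_{I_1}\cdots\tilde S_{I_n}$, indexed by multisets, lie in the space $V$ of Lemma B.5 with $t=n$. We claim that they are linearly independent over $E$. Given a nontrivial dependence, multiply it by a power of $\varepsilon$ so that all its coefficients lie in $K[[\varepsilon]]$ and one has a nonzero constant term. Reducing modulo $\varepsilon$ then contradicts Lemma B.3.

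It follows that

$$
n^{(r-1)n}\le64^n(4M)^{rn},\qquad M=\max\{m,\,Tm^2/n\}.
$$

Take $rn$-th roots. Since $n^{1/r}=2$ and $64^{1/r}\le2$, we get $M\ge n/16$. If $m\ge n/16$, then $Tm^2\ge n^2/256$. Otherwise $Tm^2\ge n^2/16$. ∎

### B.6 Proofs of the results in Section 4

*Proof of Theorem 4.1.* Lemma B.2 gives the circuit. Now take a network that represents $f_a$. It has $T\ge1$, because $f_a$ has irrational coefficients.

We convert the network to a $(T,2q)$-program. Use $q$ registers for the state and $q$ for the parameters of the current layer. Absorb any initial layers without parameters into $y_0$. Read the parameters in layer order, storing one at each step. The step that completes a block also applies that layer and all parameter-free layers directly after it. Proposition B.6 gives $4Tq^2\ge n^2/256$, which is (3).

In a network of degree $\delta$, the state $y_\ell$ has degree at most $\delta^\ell$ in $x$. Lemma B.2 then gives $L\log_2\delta\ge nr^2$. Finally, $T\le qL$, so

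$$
(qL)^3\ge Tq^2\cdot L^2\ge\frac{n^4r^4}{1024\,(\log_2\delta)^2}.
$$

Since $1024<11^3$, this proves (4). ∎

*Proof of Proposition 4.3.* With $N'=1$, the four channels are scalar registers. They hold the current address, a Horner accumulator, the product over $c$, and the sum over $j$. Visit the pairs $(j,c)$ in lexicographic order. Each address is obtained from the previous one by $2r+1$ squarings, and Horner's rule evaluates $A_c$ there in $O(n)$ operations. By Lemma B.1, the whole computation takes $O(rn^2)$ layers of constant size. ∎

*Proof of Corollary 4.4.* The upper bound is Lemma B.2. For the lower bound, evaluate any operation on two constants in advance, so that each instruction uses at most one constant. Regard that constant as the parameter of the instruction, adding an unused parameter if there is none. A program with $T$ instructions becomes a $(T,m)$-program, and Proposition B.6 applies. ∎

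**Remark (Integer constants).** For BaseConv, the tables can be chosen to be integral. For fixed $n$, only finitely many BaseConv architectures violate (3). For each of them, the arrays $a$ with $f_a$ in the Zariski closure of its outputs form an algebraic set. The proof of Proposition B.6 shows that this set is proper. Any array of nonzero integers outside these finitely many sets satisfies (3) and (4) for all BaseConv models. We do not bound the size of these integers.

### B.7 Proofs of the results in Section 5

Positions now lie in $\mathbb Z_{N'}$, and convolutions are cyclic. To *mask* a vector to a set means to multiply it by the indicator of that set.

**Lemma B.7 (Moving $k$ entries).** *Let $N'\ge4k^2$. Let $\sigma_1,\dots,\sigma_k$ be distinct positions, and let $\tau_1,\dots,\tau_k$ be distinct positions. Five layers acting on one channel can move the entry at $\sigma_i$ to $\tau_i$ for every $i$ and set all other entries to zero.*

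*Proof.* We choose intermediate positions $\pi_1,\dots,\pi_k$ such that

$$
\pi_l-\pi_j\notin\{\sigma_i-\sigma_j,\ \tau_i-\tau_j\}\qquad\text{for all } i \text{ and all } l\ne j. \tag{10}
$$

Choose them in order. Each earlier position rules out at most $4k$ values for the next one. Since $4k(k-1)<N'$, a value is always available. The case $i=j$ of (10) shows that the $\pi_j$ are distinct.

Mask to $\{\sigma_i\}$ and convolve with $\sum_je_{\pi_j-\sigma_j}$. The entry at $\sigma_i$ reaches $\pi_l$ through the $j$-th term exactly when $\pi_l-\pi_j=\sigma_i-\sigma_j$. By (10) this forces $l=j$, and then $i=j$. So $\pi_i$ receives exactly the entry from $\sigma_i$.

Next mask to $\{\pi_i\}$, convolve with $\sum_je_{\tau_j-\pi_j}$, and mask to $\{\tau_i\}$. The entry at $\pi_l$ reaches $\tau_i$ through the $j$-th term exactly when $\pi_l-\pi_j=\tau_i-\tau_j$. This again forces $l=j=i$. ∎

**Lemma B.8 (Small linear maps).** *Let $N'\ge4k^2$. If the nonzero entries of an $N'\times N'$ matrix lie in $k$ rows and $k$ columns, then 13 layers can apply it to one channel.*

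*Proof.* Let $(C_{ij})_{0\le i,j<k}$ be the relevant submatrix.

1. By Lemma B.7, move the $k$ relevant entries $v_0,\dots,v_{k-1}$ to positions $0,\dots,k-1$.
2. Convolve with $\sum_{i<k}e_{ik}$, so that position $ik+j$ holds $v_j$.
3. Multiply position $ik+j$ by $C_{ij}$.
4. Convolve with $\sum_{j<k}e_{-j}$, so that position $ik$ holds $\sum_jC_{ij}v_j$.
5. By Lemma B.7, move these $k$ sums to the required rows. ∎

*Proof of Theorem 5.1.* Let $k=2\lceil\sqrt s\rceil$ and $N'=4k^2\le64s$. Use the first channel as memory and the other two as scratch space. Give every node its own memory position, with the inputs at their initial positions. One layer writes the constant leaves. Positions of gates not yet evaluated hold zero.

**Forming batches.** The *level* of a gate is the largest number of nonscalar products on a path ending at it, counting the gate itself. Order the gates by level. Within a level, put the nonscalar products first, followed by the other gates in topological order. The operands of a nonscalar product have strictly smaller level, so this is a valid evaluation order.

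The order consists of at most $2\mu+1$ groups, each containing only nonscalar products or only linear gates. Cut each group into consecutive batches of $k/2$ gates, with a possibly shorter last batch. There are at most $2\mu+1+\sqrt s$ batches.

**Linear batches.** The values of the batch are fixed linear combinations of at most $k$ values already in memory. Copy the memory to a scratch channel and apply Lemma B.8, placing the results at the positions of the batch. Then add that channel to the memory.

**Product batches.** All operands are already in memory. Copy the memory to both scratch channels. Use Lemma B.8 to place the left operands at the positions of the batch in one channel, and the right operands at the same positions in the other. Multiply the two channels and add the result to the memory.

**Outputs.** Clear the third channel. Using the second as scratch space, transfer the outputs to their final positions in the third, $k$ at a time, by Lemma B.8. There are at most $s$ outputs, so this takes $O(\sqrt s)$ layers. Finally, copy the third channel to the first.

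Each batch takes $O(1)$ layers, and each layer has $O(s)$ parameters. The totals are $O(\mu+\sqrt s)$ layers and $O(s(\mu+\sqrt s))$ parameters. ∎

*Proof of Corollary 5.3.* Apply Strassen's homogenization [19], which splits each node into its homogeneous parts of degrees $0,\dots,D$. A sum is computed part by part, and a product takes $O(D^2)$ gates, so the new circuit has size $O(D^2s)$. Replace the parts of degree zero by constant leaves, and add up the parts of each output at the end.

Every nonscalar product now strictly increases the degree, so the multiplicative depth is at most $D$. Theorem 5.1 gives $O\big(D^2s\,(D+D\sqrt s)\big)=O(D^3s^{3/2})$ parameters. ∎
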